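\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hl}{\widehat\lambda}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Survival investment strategies\\ when the law of payoffs is unknown}
\author{Claude}
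\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asset market games with endogenous prices and ask whether an investor who does not know the law of payoffs can keep a share of market wealth bounded away from zero against arbitrary, possibly fully informed, competitors. The investor knows only that the Kelly portfolio is a function of an observed signal, taken from a given equicontinuous class with weights bounded away from zero. In discrete time, with short-lived or long-lived assets, we find a necessary and sufficient condition for the existence of such a strategy when the class is closed, convex and contains a constant. For the same classes, a strategy that uses only signals and past prices exists if and only if the sequential Rademacher complexity is $O(\sqrt T)$. For positive Kelly portfolios of H\"older--Zygmund smoothness $\alpha$ on the $d$-dimensional torus, survival can be guaranteed if and only if $\alpha>d/2$. For classes in a reproducing kernel Hilbert space the strategy is explicit, and it has a version in continuous time with short-lived assets.
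\end{abstract}

\section{Introduction}

This paper studies how much an investor has to know in order to survive in a market. We work with the game-theoretic models of evolutionary finance, where investors choose portfolios simultaneously and prices clear the market. A strategy is called \emph{survival} if the relative wealth of its user stays bounded away from zero, whatever the other investors do.

Survival strategies have been constructed for short-lived assets \cite{AES13}, for long-lived assets \cite{AEHX11}, and, by Zhitlukhin \cite{Z}, in continuous time. They are versions of the Kelly portfolio and are computed from the true law of payoffs. Removing this requirement, in the spirit of Cover's universal portfolios \cite{Cover}, is among the open problems listed in the survey \cite{EHS16}.

At first sight it cannot be removed. By Theorem~2 of \cite{Z}, a survival strategy that depends only on exogenous data must have a finite cumulative squared distance from the Kelly portfolio. Estimating even one real parameter gives squared errors of order $1/t$, whose sum diverges. However, Remark~2 of \cite{Z} points out that this theorem does not cover strategies that react to the history of the market. That remark is our starting point.

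We assume that the Kelly portfolio is an unknown function of an observed signal, from a given class $\cC$. A strategy is \emph{universal} for $\cC$ if it is survival in every such market. The main results concern discrete time and hold for both kinds of assets. First, for regular convex classes (Section~\ref{s-notion}), a universal strategy that uses only signals and past prices exists exactly when the sequential Rademacher complexity of $\cC$ is $O(\sqrt T)$. Such a strategy never looks at the payoffs. Second, for the same classes we give a necessary and sufficient condition for the existence of a universal strategy of any kind. Third, for positive smooth functions of a $d$-dimensional signal, the boundary lies at smoothness $d/2$. At this smoothness, every strategy fails in some market with i.i.d.\ data. Finally, we construct a universal strategy for Hilbert classes in the continuous-time model of \cite{Z}.

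The main idea is that competitors can profit from their knowledge only by moving prices, and by doing so they disclose it. Thus one need not estimate the Kelly portfolio accurately. It is enough that the total gain from disclosing it, piece by piece, be bounded. We make this precise through a pathwise inequality, which bounds the logarithm of relative wealth from below by a martingale minus the loss in an online linear optimization problem. For the converse statements we construct a competitor who discloses information gradually.

Section~\ref{s-model} describes the models. In Section~\ref{s-univ} we define universal strategies and construct one explicitly. The main results are stated in Section~\ref{s-main} and proved in Section~\ref{s-proofs}.

\section{The market model}\label{s-model}

\subsection{Notation}

For $x,y\in\R^N$ we write $xy$ for the scalar product, and $|x|$, $\|x\|$ for the $l_1$- and $l_2$-norms. Scalar functions act on vectors coordinatewise. The standard simplex in $\R^N$ is $\Pi$, with vertices $e_1,\dots,e_N$ and center $\bar e$, and $\Pi_\epsilon=\{x\in\Pi:x^n\ge\epsilon\text{ for all }n\}$. The relative entropy $K(x,y)=x(\ln x-\ln y)$ satisfies Pinsker's inequality $K(x,y)\ge|x-y|^2/2$. We abbreviate the values of a sequence up to time $t$ as $x_{\le t}$ or $x_{<t}$. Signals take values in a separable metric space $\cS$.

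\subsection{The model in discrete time}

Fix the number of assets $N\ge2$ and a constant $\rho\in[0,1)$. A \emph{market} is a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$ with adapted \emph{signals} $S_t\in\cS$, $t\ge0$, and adapted \emph{relative payoffs} $R_t\in\Pi$, $t\ge1$. Investor $m=1,\dots,M$ chooses an $\F_t$-measurable portfolio $\lambda^m_t\in\Pi$. The relative prices $\pi_t\in\Pi$ and the wealth shares $r^m_t$ satisfy
\begin{equation}\label{wealth}
\pi_t=\sum_m r_t^m\lambda_t^m,\qquad
r_{t+1}^m=\sum_n\frac{r_t^m\lambda_t^{m,n}}{\pi_t^n}\bigl(\rho\pi_{t+1}^n+(1-\rho)R_{t+1}^n\bigr),
\end{equation}
where $0/0=1/M$. The fraction is the investor's holding of asset $n$, and the bracket is the resale value of that asset plus its payoff. As a function of $(r^1_{t+1},\dots,r^M_{t+1})$, the right-hand side is a $\rho$-contraction of the simplex. Hence the portfolios and the initial shares determine the shares uniquely.

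For $\rho=0$ this is the model with short-lived assets \cite{AES13}. For $\rho>0$ it is the model with long-lived dividend-paying assets \cite{AEHX11}, with a constant asset supply and a common investment rate $\rho$. The \emph{Kelly portfolio} is
\[
\hl_t=(1-\rho)\sum_{l\ge1}\rho^{l-1}\E(R_{t+l}\mid\F_t).
\]
It is the only bounded adapted solution of
\begin{equation}\label{kelly}
\hl_t=\E\bigl(\rho\hl_{t+1}+(1-\rho)R_{t+1}\mid\F_t\bigr).
\end{equation}
We take the point of view of investor 1 and write $\lambda_t=\lambda^1_t$, $r_t=r^1_t$.

\subsection{The model in continuous time}\label{s-cont}

The model of \cite{Z} will be needed only in Theorem~\ref{t-cont}. The filtration satisfies the usual conditions. The cumulative payoffs $X_t\in\R^N_+$ and the cumulative investment proportion $V_t$ are adapted, non-decreasing and c\`adl\`ag. They start from zero, and the jumps of $V$ are bounded away from $1$. For predictable portfolios $\lambda^m$, the investors' wealth satisfies
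\[
dY^m_t=-Y^m_{t-}\,dV_t+\sum_n\frac{\lambda_t^{m,n}Y_{t-}^m}{\sum_k\lambda_t^{k,n}Y^k_{t-}}\,dX^n_t .
\]
For non-random $Y^m_0>0$ there is a unique solution with $Y>0$ and $Y_->0$ \cite[Proposition~1]{Z}. Put $W=|Y|$, $r^m=Y^m/W$, $\pi_t=\sum_m r^m_{t-}\lambda^m_t$, and let now $R_t=\int_0^tW_s^{-1}dX_s$. Then $|\Delta R|\le1$, and the product rule gives
\begin{equation}\label{r-cont}
dr_t=r_{t-}\sum_n\bigl(\lambda^n_t/\pi^n_t-1\bigr)\,dR^n_t .
\end{equation}
Let $\hl$ be the survival strategy and $H$ the increasing process defined in Sections 3.2 and 4.1 of \cite{Z}. Since $W_t=W_{t-}(1-\Delta V_t)+|\Delta X_t|$, those definitions say that $R$ has the compensator $\int\hl\,dH$. We use only the consequence that $R-\int\hl\,d|R|$ is a local martingale.

\section{Universal survival strategies}\label{s-univ}

\subsection{The notion of universal survival}\label{s-notion}

A \emph{strategy} is a sequence of Borel functions that prescribe
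\[
\lambda_t=\sigma_t(S_{\le t},R_{\le t},\pi_{<t},r_{<t}).
\]
It has no access to $\P$ or to the current prices $\pi_t$. We call it \emph{basic} if it uses only $S$ and $R$, and \emph{technical} if it uses only $S$ and $\pi$. The competitors may use arbitrary adapted portfolios. In particular, they may know both $\P$ and $\sigma$.

A strategy is \emph{survival} in a given market if $\inf_t r_t>0$ a.s.\ for any $M\ge2$, any positive initial shares and any portfolios of the competitors. For a class $\cC$ of functions $\cS\to\Pi$, let $\cM(\cC)$ consist of all markets in which
\[
\hl_t=f(S_t),\quad t\ge0,\qquad\text{for some }f\in\cC .
\]
Nothing else is assumed about the law of $(S,R)$. A strategy is \emph{universal} for $\cC$ if it is survival in every market from $\cM(\cC)$.

We call $\cC$ \emph{regular} if it is non-empty and equicontinuous, and all its functions take values in $\Pi_\epsilon$ for one $\epsilon>0$. When $\cS$ is discrete, equicontinuity is automatic. For brevity, we call $\cC$ a \emph{convex class} if it is convex, closed under uniform convergence and contains a constant function.

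The simplest case already shows the role of prices.

\begin{proposition}\label{p-simple}
Let $\rho=0$ and let $\cS$ be a single point.

\noindent 1) The strategy $\lambda_0=\bar e$, $\lambda_t=\pi_{t-1}$ is survival in every market with a constant Kelly portfolio.

\noindent 2) Let $N=2$ and consider the markets where $R_t$ are i.i.d.\ vertices with $\P(R_t=e_1)=\theta\in(0,1)$. A basic strategy is survival for at most countably many $\theta$.
\end{proposition}

\subsection{Construction of a universal strategy}\label{s-constr}

Given $\epsilon\in(0,1/N]$, put
\begin{equation}\label{const}
\ell=\ln\frac1\epsilon,\qquad
\delta=\exp\Bigl(-\frac{3\ell+4}{(1-\rho)\epsilon}\Bigr),\qquad
\eta=\frac{(1-\rho)\delta^2}{16}.
\end{equation}
Suppose $\lambda_t\in\Pi_\epsilon$ for all $t$. Call time $t$ \emph{calm} if $\pi_t\in\Pi_\delta$, and \emph{active} if both $t$ and $t-1$ are calm. Time $-1$ counts as calm. Our strategies receive information from prices through the vectors
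\begin{equation}\label{g}
g_t=(u_t-\rho u_{t-1})\,\I(t\text{ is active}),\qquad
u_t=\ln\lambda_t-\ln\pi_t,\quad u_{-1}=0 .
\end{equation}

Let $\HH$ be a reproducing kernel Hilbert space of functions on $\cS$ with a continuous kernel $\kappa$ such that $\kappa(s,s)\le1$. Let $\cC_\HH$ be the set of $f\in\HH^N$ with values in $\Pi_\epsilon$, and assume it is non-empty. It is closed and convex in $\HH^N$, and we denote the projection on it by $\proj$. Choose $w_0\in\cC_\HH$ and define the technical strategy
\begin{equation}\label{ogd}
\lambda_t=w_t(S_t),\qquad w_{t+1}=\proj\bigl(w_t-2\eta\, g_t\,\kappa(S_t,\cdot)\bigr).
\end{equation}

\begin{proposition}\label{p-hilbert}
Strategy \eqref{ogd} is universal for $\cC_\HH$.
\end{proposition}

In continuous time, let $S$ be predictable, take $\rho=0$ in \eqref{const}, and put $g_t=u_t\I(\pi_t\in\Pi_\delta)$. Let $\tau_0=0$ and $\tau_{i+1}=\inf\{t>\tau_i:|R_t|\ge|R_{\tau_i}|+1\}$. Define
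\begin{equation}\label{ogd-cont}
\begin{aligned}
\lambda_t&=w_i(S_t)\quad\text{for }t\in(\tau_i,\tau_{i+1}],\\
w_{i+1}&=\proj\Bigl(w_i-\eta\int_{(\tau_i,\tau_{i+1}]}g_t\,\kappa(S_t,\cdot)\,d|R_t|\Bigr).
\end{aligned}
\end{equation}
Once $w_0,\dots,w_i$ are known, \cite[Proposition~1]{Z} determines the market up to $\tau_{i+1}$, and hence determines $w_{i+1}$. Since $\tau_i\to\infty$, the wealth processes are well defined for any predictable portfolios of the competitors.

\section{Main results}\label{s-main}

\subsection{Statements}

Except in Theorem~\ref{t-cont}, time is discrete and $\rho\in[0,1)$ is arbitrary.

Let $\zeta_0,\zeta_1,\dots$ be independent symmetric signs. A \emph{tree} of depth $T$ is a sequence $(s_t,c_t)\in\cS\times\R^N$, $t<T$, in which $(s_t,c_t)$ is a function of $\zeta_{<t}$. It is a \emph{unit} tree if all $\|c_t\|\le1$. The sequential Rademacher complexity \cite{RST} of $\cC$ is
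\[
\Rad_T(\cC)=\sup\ \E\sup_{f\in\cC}\sum_{t<T}\zeta_t\,c_tf(s_t),
\]
where the first supremum is over unit trees of depth $T$. The first theorem describes when survival can be achieved from prices alone.

\begin{theorem}\label{t-tech}
Let $\cC$ be a regular class.

\noindent 1) If $\Rad_T(\cC)=O(\sqrt T)$, then there is a technical strategy universal for $\cC$. Moreover, there is a constant $C$ such that, in every market from $\cM(\cC)$ and against any competitors,
\begin{equation}\label{bound}
\P\bigl(\inf_t r_t<e^{-x}\bigr)\le\frac{C-\ln r_0}{(1-\rho)x},\qquad x>0 .
\end{equation}

\noindent 2) If $\cC$ is a convex class and $\Rad_T(\cC)/\sqrt T$ is unbounded, then for every technical strategy there are a deterministic market in $\cM(\cC)$, positive initial shares and a competitor such that $r_t\to0$.
\end{theorem}

A general strategy can also learn from the payoffs, and the next criterion takes this into account. An \emph{experiment} for $\cC$ is a market together with an adapted sequence of \emph{messages} $U_t$, such that:
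\begin{itemize}
\item each of $S_t,R_t,U_t$ takes countably many values;
\item $|\hl_t-f(S_t)|\le2^{-t}$ for an $\F_0$-measurable random function $f$ that takes finitely many values in $\cC$.
\end{itemize}
The tolerance $2^{-t}$ serves only to allow rounding of the signals. Put
\begin{gather*}
\cG_t=\sigma(S_{\le t},R_{\le t},U_{<t}),\qquad \cG_t^+=\cG_t\vee\sigma(U_t),\\
m_t=\E(\hl_t\mid\cG_t^+),\qquad d_t=\|m_t-\E(m_t\mid\cG_t)\|^2 .
\end{gather*}
Thus $d_t$ measures the advantage of an observer who receives each message one period earlier than everybody else. Define
\[
J(\cC)=\sup\ \E\sum_{t\ge0}d_t,
\]
where the supremum is over all experiments for $\cC$.

\begin{theorem}\label{t-general}
Let $\cC$ be a regular class.

\noindent 1) If $J(\cC)<\infty$, then there is a strategy universal for $\cC$ that satisfies \eqref{bound}.

\noindent 2) If $\cC$ is a convex class and $J(\cC)=\infty$, then for every strategy there are a market in $\cM(\cC)$ and a competitor such that $\inf_t r_t=0$ a.s.
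\end{theorem}

The investor need not know $\epsilon$, a bound on a norm, or which of countably many models is correct.

\begin{proposition}\label{p-union}
Let $\cC_1,\cC_2,\dots$ be regular classes, each with $\Rad_T(\cC_j)=O(\sqrt T)$ or $J(\cC_j)<\infty$. Then there is a strategy universal for $\bigcup_j\cC_j$.
\end{proposition}

For example, let $\cS$ be finite. Then one strategy is survival in all markets where the law of $(S_{t+1},R_{t+1})$ given $\F_t$ is a fixed function of $S_t$ and each asset has a positive expected payoff in each state. This includes i.i.d.\ payoffs with any law that has a strictly positive mean.

For continuous signals there is a sharp threshold. Let $\cS$ be the torus $\mathbb T^d$. Denote by $\cC^\alpha$ the class of functions $\mathbb T^d\to\Pi$ with strictly positive coordinates in the H\"older--Zygmund space of order $\alpha$. That is, the coordinates are continuous and their differences of a fixed order $p>\alpha$ with step $h$ are uniformly $O(|h|^\alpha)$. For non-integer $\alpha$ this is the usual H\"older space.

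\begin{theorem}\label{t-holder}
A strategy universal for $\cC^\alpha$ exists if and only if $\alpha>d/2$. More precisely:

\noindent 1) One strategy is universal for all $\cC^\alpha$ with $\alpha>d/2$.

\noindent 2) For every strategy there are a market in $\cM(\cC^{d/2})$ with i.i.d.\ pairs $(S_t,R_{t+1})$ and a competitor with a basic strategy such that $\inf_t r_t=0$ a.s.
\end{theorem}

In particular, no strategy is survival in all stationary ergodic markets with such signals. The last result concerns the model of Section~\ref{s-cont}.

\begin{theorem}\label{t-cont}
Suppose that $\hl_t=f(S_t)$ for a predictable process $S$ and some $f\in\cC_\HH$. Then strategy \eqref{ogd-cont} satisfies, against any competitors,
\[
\P\bigl(\inf_t r_t<e^{-x}\bigr)\le\frac1x\Bigl(\frac{\|w_0-f\|_{\HH}^2}{2\eta}-\ln r_0\Bigr),\qquad x>0 .
\]
In particular, $\inf_t r_t>0$ a.s.
\end{theorem}

For instance, let $V$ be continuous. Let $X$ be a compound Poisson process with a positive drift $b$ and a L\'evy measure $\nu$ supported in a compact subset of $\R^N_+\setminus\{0\}$. With $S=W_-/(1+W_-)$, the vector $f(s)$ is proportional to $b+\int sx\,(s+(1-s)|x|)^{-1}\nu(dx)$, so $f$ is smooth on $[0,1]$. Taking for $\HH$ the Sobolev space $H^1[0,1]$, we get one strategy that is survival for all such $(b,\nu)$ with $b^n\ge\epsilon\,\E|X_1|$.

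\begin{remark}
The constants \eqref{const} are chosen to keep the proofs short and make learning very slow. In continuous time we prove only the existence statement above, and no converse.
\end{remark}

\subsection{Relation to other results in the literature}

The survival strategies of \cite{AES13,AEHX11,Z} and of the later papers \cite{Z20,Z21} depend on the true law. The recent criterion of \cite{ST} for prediction markets is again a condition of closeness to the true conditional expectations.

Learning from payoffs was studied by Blume and Easley \cite{BE92,BE06} and by Easley, Kolumbus and Tardos \cite{EKT}. Bayesians whose prior has an atom at the true model survive, whereas even logarithmic regret may lead to extinction. The second part of Proposition~\ref{p-simple} is a form of this known obstruction. With exogenous prices, universal schemes attain the optimal growth rate in every stationary ergodic market \cite{Algoet}. Theorem~\ref{t-holder} shows that survival is more demanding.

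Rules that depend on prices were analyzed in \cite{BD,Massari,DM}, including rules that follow the market consensus. An investor who could set $\lambda_t=\pi_t$ would keep a constant share, so the difficulty here comes entirely from moving before prices are known. The first part of Proposition~\ref{p-simple} is analogous to the fact that tit-for-tat is unbeatable in symmetric potential games \cite{DOS}. We are not aware of earlier criteria for survival over a class of laws in these games.

Several tools come from other fields. The update \eqref{ogd} is projected online gradient descent \cite{Zinkevich}, and its use with a constant step resembles the $H^\infty$ bound for the LMS filter \cite{HSK}. The function $\Psi$ in the proof of Theorem~\ref{t-tech} is a Burkholder function in the sense of \cite{Pisier,FRS}. The quantity $J$ is related to the variation of posterior martingales in repeated games with incomplete information \cite{AM}. The bumps with random signs in the proof of Theorem~\ref{t-holder} are Assouad's device from nonparametric statistics. Lemma~\ref{l-main} develops the submartingale method of \cite{AES13,AEHX11,Z}.

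\section{Proofs}\label{s-proofs}

Let $q_t\in\Pi$ be random vectors on a space $(\Omega,\cA,\P)$. We say that vertices $\widetilde R_t$ are \emph{drawn from} $q_t$ if, on an extension of the space, they are conditionally independent given $\cA$ and $\P(\widetilde R_t=e_n\mid\cA)=q^n_t$. If $q_{\le t}$ are measurable with respect to $\cB\subseteq\cA$, then
\begin{equation}\label{draw}
\E(\xi\mid\cB,\widetilde R_{\le t})=\E(\xi\mid\cB)\quad\text{for bounded $\cA$-measurable }\xi .
\end{equation}
So the Kelly portfolio does not change if the payoffs are replaced by vertices drawn from them and these vertices are added to the filtration.

\bigskip\noindent
\textbf{Proof of Proposition~\ref{p-simple}.}
1) Let $\hl_t\equiv\theta$. We have $\lambda_{t+1}\ge r_t\lambda_t$ and $r_{t+1}\ge r_t\min_n\lambda^n_t$, so each variable $\xi_t=\ln r_t+\theta\ln\lambda_t$ is bounded. By concavity of the logarithm,
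\[
\E(\xi_{t+1}-\xi_t\mid\F_t)\ge\theta(\ln\lambda_t-\ln\pi_t)+\theta(\ln\pi_t-\ln\lambda_t)=0 .
\]
Thus $\xi$ is a non-positive submartingale and has a finite limit. It remains to note that $\ln r_t\ge\xi_t$.

2) Let $\P_\theta$ be the law of the payoffs, and let $\Q$ be the law under which $R_{t+1}=e_n$ has conditional probability $\lambda^n_t$. Against the constant portfolio $(\theta,1-\theta)$, the ratio $r_t/(1-r_t)$ is a constant multiple of the likelihood ratio of $\Q$ to $\P_\theta$ for the first $t$ payoffs. Hence survival implies $\P_\theta\ll\Q$. The measures $\P_\theta$ are mutually singular, so this can hold only for countably many $\theta$. \qed

\bigskip
All the remaining results in discrete time rest on the next lemma. In it, the initial shares may be $\F_0$-measurable, with $r_0$ bounded away from zero, and the competitors' shares may vanish.

\begin{lemma}\label{l-main}
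Let all portfolios be adapted, and let $\lambda_t,\hl_t\in\Pi_\epsilon$ for all $t$. With $g_t$ from \eqref{g}, put
\[
L_T=\sum_{t<T}\bigl((\lambda_t-\hl_t)g_t-\eta\|g_t\|^2\bigr).
\]
Then there is a martingale $Z$ with $Z_0=0$ such that for all $T$
\begin{equation}\label{main}
(1-\rho)\Bigl(\ln r_T-\frac14\sum_{t<T}|\lambda_t-\pi_t|^2\Bigr)\ge\ln r_0-\ell+Z_T-L_T .
\end{equation}
If $\E L_\tau\le B$ for all bounded stopping times $\tau$, then $\sum_t|\lambda_t-\pi_t|^2<\infty$ a.s.\ and
\begin{equation}\label{tail}
\P\bigl(\inf_t r_t<e^{-x}\bigr)\le\frac{B+\ell-\E\ln r_0}{(1-\rho)x},\qquad x>0 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
By \eqref{wealth}, $r_{t+1}\ge\epsilon r_t$ and $\pi_t^n\ge\epsilon r_t$, so each $u_t$ is bounded. By \eqref{kelly},
\[
Z_T=\sum_{t<T}\bigl(\rho\hl_{t+1}+(1-\rho)R_{t+1}-\hl_t\bigr)u_t
\]
is a martingale. For any $\mu_{t+1}\in\Pi_\epsilon$ we can write
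\[
\frac{r_{t+1}}{r_t}=\sum_n\rho\mu^n_{t+1}\frac{\pi^n_{t+1}}{\mu^n_{t+1}}e^{u^n_t}+\sum_n(1-\rho)R^n_{t+1}e^{u^n_t}.
\]
Jensen's inequality with the weights $\rho\mu^n_{t+1}$ and $(1-\rho)R^n_{t+1}$ gives
\begin{equation}\label{step}
\ln\frac{r_{t+1}}{r_t}\ge Z_{t+1}-Z_t+\hl_tu_t-\rho(\hl_{t+1}-\mu_{t+1})u_t-\rho K(\mu_{t+1},\pi_{t+1}).
\end{equation}

Inequality \eqref{main} is obvious for $T=0$, so fix $T\ge1$. Take $\mu_t=\lambda_t$ for active $t<T$, and $\mu_t=\hl_t$ for all other $t\le T$. Sum \eqref{step} over $t<T$, and use $K(\hl_T,\pi_T)\le\ell-\ln r_T$ and $K(\mu_0,\pi_0)\ge0$. We get
\begin{equation}\label{summed}
(1-\rho)\ln r_T\ge\ln r_0-\ell+Z_T+\sum_{t<T}b_t,
\end{equation}
where $b_t=\hl_tu_t-\rho(\hl_t-\mu_t)u_{t-1}-\rho K(\mu_t,\pi_t)$.

If $t$ is active, then $\lambda_tu_t=K(\lambda_t,\pi_t)$ and Pinsker's inequality give
\[
b_t=(\hl_t-\lambda_t)g_t+(1-\rho)K(\lambda_t,\pi_t)\ge(\hl_t-\lambda_t)g_t+\tfrac{1-\rho}2|\lambda_t-\pi_t|^2 .
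\]
If $t$ is not active, then
\[
b_t=(1-\rho)K(\hl_t,\pi_t)-K(\hl_t,\lambda_t)\ge(1-\rho)K(\hl_t,\pi_t)-\ell\ge-\ell .
\]
If $t$ is not calm, then also $K(\hl_t,\pi_t)\ge\epsilon\ln(1/\delta)-\ell$, so $b_t\ge\ell+4$ by \eqref{const}. Every calm inactive time directly follows a time that is not calm. Therefore the sum of $b_t$ over inactive $t<T$ is at least twice the number of such $t$. Since $|\lambda_t-\pi_t|^2\le4$, and $g_t=0$ at inactive times,
\[
\sum_{t<T}b_t\ge-L_T-\eta\sum_{t<T}\|g_t\|^2+\frac{1-\rho}2\sum_{t<T}|\lambda_t-\pi_t|^2 .
\]
At calm times $\|u_t\|\le|\lambda_t-\pi_t|/\delta$, because $\delta\le\epsilon$. Hence
\[
\eta\sum_{t<T}\|g_t\|^2\le\frac{4\eta}{\delta^2}\sum_{t<T}|\lambda_t-\pi_t|^2=\frac{1-\rho}4\sum_{t<T}|\lambda_t-\pi_t|^2 .
\]
Together with \eqref{summed}, this proves \eqref{main}.

Now take expectations in \eqref{main} and recall that $\ln r\le0$. Non-random $T\to\infty$ gives the convergence of the series. The stopping times $T\wedge\inf\{t:r_t<e^{-x}\}$ give \eqref{tail}. \qed

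\bigskip\noindent
\textbf{Proof of Proposition~\ref{p-hilbert}.}
Let $\hl_t=f(S_t)$ with $f\in\cC_\HH$. The projection does not increase the distance to $f$, so the reproducing property gives
\[
\|w_{t+1}-f\|_\HH^2\le\|w_t-f\|_\HH^2-4\eta\bigl((\lambda_t-\hl_t)g_t-\eta\|g_t\|^2\bigr).
\]
Hence $L_T\le\|w_0-f\|_\HH^2/(4\eta)$ for all $T$, and Lemma~\ref{l-main} applies. \qed

\bigskip\noindent
\textbf{Proof of Theorem~\ref{t-tech}.}
1) Let $\Rad_T(\cC)\le A\sqrt T$ for all $T$, with $A>0$. For a finitely supported function $\chi\colon\cS\to\R^N$, put
\[
p(\chi)=\sup_{f\in\cC}\sum_s\chi(s)f(s).
\]
This functional is sublinear. To a tree we associate $\Gamma=\sum_t\zeta_tc_t\I_{s_t}$, where $\I_s$ is the indicator of the point $s$. We first show that every tree satisfies
\begin{equation}\label{type}
\E p(\Gamma)\le\frac{2A^2}\eta+\frac\eta2\,\E\sum_t\|c_t\|^2 .
\end{equation}

Fix an integer $j\ge1$ and put $h=2A/(\eta\sqrt j)$, $k_t=\lfloor\|c_t\|/h\rfloor+1$. Generate $\zeta_t$ as the side on which a new simple random walk leaves $(-k_t,k_t)$, running these walks one after another. The total number of steps $\tau$ has mean $\E\sum_tk_t^2$. Attach to each step of walk $t$ the point $s_t$ and the vector $c_t/(hk_t)$, and attach the zero vector to all steps after $\tau$. Then $\Gamma/h$ is the sum along an infinite unit tree.

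Cut this sum into pieces of $j$ steps. Piece number $i\ge0$ vanishes unless $\tau>ij$, and this event is determined by the earlier steps. By sublinearity,
\[
\E p(\Gamma)\le hA\sqrt j\sum_{i\ge0}\P(\tau>ij)\le hA\sqrt j\Bigl(1+\frac{\E\tau}j\Bigr)
\le\frac{2A^2}\eta+\frac\eta2\,\E\sum_t(\|c_t\|+h)^2 .
\]
Letting $j\to\infty$ proves \eqref{type}.

Now define
\[
\Psi(\chi)=\sup\ \E\Bigl(p(\chi+\Gamma)-\frac\eta2\sum_t\|c_t\|^2\Bigr),
\]
where the supremum is over all trees of finite depth. The function $\Psi$ is convex, and $p\le\Psi\le p+2A^2/\eta$ by \eqref{type}. Joining two trees at a new root $(s,c)$ shows that
\[
\Psi(\chi+c\I_s)+\Psi(\chi-c\I_s)\le2\Psi(\chi)+\eta\|c\|^2 .
\]
Let $y$ be a subgradient of $c\mapsto\Psi(\chi+c\I_s)$ at zero. Since $\Psi(\chi-c\I_s)\ge\Psi(\chi)-yc$, we obtain
\begin{equation}\label{smooth}
yc\le\Psi(\chi+c\I_s)-\Psi(\chi)\le yc+\eta\|c\|^2 .
\end{equation}
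So $y=y(\chi,s)$ is in fact the gradient. The middle term in \eqref{smooth} is at most $p(c\I_s)\le\max_{x\in\Pi_\epsilon}xc$ for every $c$, hence $y\in\Pi_\epsilon$.

Consider the technical strategy
\[
\lambda_t=y(\chi_t,S_t),\qquad\chi_t=-\sum_{i<t}g_i\I_{S_i}.
\]
It is Borel. Indeed, $\Psi(\sum_ic_i\I_{s_i})$ is lower semicontinuous in the variables $(c_i,s_i)$, and $y$ is a limit of difference quotients. By \eqref{smooth}, for every $f\in\cC$,
\[
-\sum_{t<T}g_tf(S_t)\le\Psi(\chi_T)\le\Psi(0)-\sum_{t<T}\bigl(\lambda_tg_t-\eta\|g_t\|^2\bigr).
\]
Thus $L_T\le2A^2/\eta$, and Lemma~\ref{l-main} gives \eqref{bound}.

\medskip
2) Fix a technical strategy and a constant function $f_0\in\cC$.

\emph{Step 1: one block.} We claim that for any $a,\gamma\in(0,1]$ there is a tree, of some depth $T$ and with $\|c_t\|\le\gamma/\sqrt T$, such that
\begin{equation}\label{block}
\max_{i\le T}\sup_{f\in\cC}\Bigl|a\sum_{t<i}\zeta_tc_tf(s_t)\Bigr|\le2,\qquad
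\P\Bigl(\inf_{f\in\cC}a\sum_{t<T}\zeta_tc_tf(s_t)<-1\Bigr)>\frac14 .
\end{equation}
Choose $T$ with $\Rad_T(\cC)>4b$, where $b=\sqrt T/(a\gamma)\ge1$. For a unit tree of depth $T$, put $D_i=\sup_f|\sum_{t<i}\zeta_tc_tf(s_t)|$. This sequence changes by at most $1$ per step.

Suppose that $\P(\max_iD_i>b)\le1/2$ for all such trees. Applying this to subtrees, padded with zeros, gives $\P(\max_iD_i>j(b+1))\le2^{-j}$ for all $j$. Then $\Rad_T(\cC)\le2(b+1)\le4b$, a contradiction. So some unit tree has $\P(\max_iD_i>b)>1/2$. Set its vectors to zero once $D_i$ has exceeded $b$, and multiply them by $\pm\gamma/\sqrt T$. One of the two signs gives \eqref{block}.

\emph{Step 2: the prices.} Given any sequence $(s_t,y_t)\in\cS\times\R^N$, put $v_{-1}=0$, $v_t=y_t+\rho v_{t-1}$ and $\beta_t=2^{-t-1}$. Define recursively
\begin{equation}\label{prices}
\lambda_t=\sigma_t(s_{\le t},\pi_{<t}),\qquad
\pi^n_t=(1-\beta_t)\frac{\lambda^n_te^{-v^n_t}}{\lambda_te^{-v_t}}+\frac{\beta_t}N .
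\end{equation}
We choose this sequence in consecutive blocks, together with functions $f_k\in\cC$. Let $\gamma_k=(1-\rho)2^{-k}$, $a_1=(1-\rho)\epsilon/4$ and $a_{k+1}=a_k/(2T_k)$, where $T_k$ is the depth of the tree from Step~1 for $(a_k,\gamma_k)$. Then $\sum_{j>k}a_j\le a_k/T_k$. Put
\begin{equation}\label{hk}
h_k=f_0+\sum_{1\le j<k}a_j(f_j-f_0),\qquad f=\lim_{k\to\infty} h_k\in\cC .
\end{equation}

Suppose the first $k-1$ blocks and $f_1,\dots,f_{k-1}$ have been chosen. Run the $k$-th tree with $y_t=\zeta_tc_t$. The portfolio $\lambda_t$ does not depend on $\zeta_t$, so the partial sums of $(h_k(s_t)-a_kf_0-\lambda_t)y_t$ over the block form a martingale. Its variance is at most $2\gamma_k^2$. By Kolmogorov's inequality, it leaves $[-3\gamma_k,3\gamma_k]$ with probability at most $2/9<1/4$. Hence we can fix a path of signs on which it stays in this interval and $a_k\sum y_tf_k(s_t)<-1$ for some $f_k\in\cC$. This defines block $k$ and $f_k$.

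We have $f=(h_k-a_kf_0)+a_kf_k+(f-h_{k+1})$ and $|f-h_{k+1}|\le2a_k/T_k$. Put $z_t=f(s_t)-\lambda_t$. Then the partial sums of $z_ty_t$ over block $k$ are at most $2+4\gamma_k$, and the sum over the whole block is at most $-1+4\gamma_k$. Therefore
\[
A_T:=\sum_{t<T}z_ty_t\le6\quad\text{for all }T,\qquad A_T\to-\infty .
\]
Also $\sum_t\|y_t\|^2\le(1-\rho)^2$, so $\sum_t\|v_t\|^2\le1$ by Young's inequality.

\emph{Step 3: the market.} Put $S_t=s_t$ and $R_{t+1}=(f(s_t)-\rho f(s_{t+1}))/(1-\rho)$. This vector lies in $\Pi$, because $\sum_ja_j\le(1-\rho)\epsilon/2$ and $f_0$ is constant. By \eqref{kelly}, $\hl_t=f(S_t)$.

Define $r_t$ by the second equation in \eqref{wealth} with the prices \eqref{prices}. We have $\lambda^n_t/\pi^n_t\le(1-\beta_t)^{-1}e^{v^n_t}(\lambda_te^{-v_t})$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find
\[
r_{t+1}\le r_t\exp\Bigl(\bigl(z_t-\rho z_{t+1}+\rho(\pi_{t+1}-\lambda_{t+1})\bigr)v_t+2\|v_t\|^2+2\beta_t\Bigr).
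\]
By \eqref{prices}, $\|\pi_t-\lambda_t\|$ is at most an absolute constant times $\|v_t\|+\beta_t$. Moreover,
\[
\sum_{t<T}(z_t-\rho z_{t+1})v_t=A_T-\rho z_Tv_{T-1}\le A_T+2 .
\]
Hence $r_T\le C'r_0e^{A_T}$ with an absolute constant $C'$, and $r_T\to0$.

Choose $r_0$ so small that $r_t\le e^{-2}/2$ for all $t$. Since $\pi_t\ge e^{-2}\lambda_t/2$, the vector $\lambda^2_t=(\pi_t-r_t\lambda_t)/(1-r_t)$ lies in $\Pi$. If the competitor uses these portfolios, then $(r_t,1-r_t)$ and $\pi_t$ solve \eqref{wealth}. By uniqueness they are the actual shares and prices. \qed

\bigskip
The negative parts of Theorems~\ref{t-general} and~\ref{t-holder} use the following lemma.

\begin{lemma}\label{l-insider}
On a space $(\Omega,\cA,\P)$, let $\cB_0^-\subseteq\cB_0\subseteq\cB_1^-\subseteq\cB_1\subseteq\dots$ be $\sigma$-algebras. Let $S_t$ and $q'_t\in\Pi_\epsilon$ be $\cB_t^-$-measurable, and let $q_t\in\Pi_\epsilon$ be $\cA$-measurable. Let $\mu_t$ be the Kelly portfolio for the payoffs $q'_t$ and the filtration $(\cB_t)$. Suppose that a.s.
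\[
\sum_t\|q_t-q_t'\|^2<\infty,\qquad\sum_t\|\mu_t-\E(\mu_t\mid\cB^-_t)\|^2=\infty .
\]
If the payoffs $R_t$ are drawn from $q_t$ and the only competitor uses $\mu_t$, then $\inf_tr_t=0$ a.s.\ for every strategy and every $r_0\in(0,1)$.
\end{lemma}

\noindent\textbf{Proof.}
By Kakutani's theorem on product measures \cite{Shiryaev}, applied conditionally on $\cA$, drawing from $q$ and drawing from $q'$ give equivalent measures. So we may assume that $R_t$ are drawn from $q'_t$. By \eqref{draw}, $\mu$ is then the Kelly portfolio for the filtration $\cB_t\vee\sigma(R_{\le t})$. Apply Lemma~\ref{l-main} to the competitor, for whom $L_T\le0$. It gives
\begin{equation}\label{close}
\sum_tr_t^2|\mu_t-\lambda_t|^2=\sum_t|\mu_t-\pi_t|^2<\infty\quad\text{a.s.}
\end{equation}

By induction, $\lambda_t$ is measurable with respect to $\cK_t=\cB^-_t\vee\sigma(R_{\le t})$. By \eqref{draw}, $\E(\mu_t\mid\cK_t)=\E(\mu_t\mid\cB_t^-)$. Hence
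\[
\E(\|\mu_t-\lambda_t\|^2\mid\cK_t)\ge\E\bigl(\|\mu_t-\E(\mu_t\mid\cB_t^-)\|^2\mid\cK_t\bigr).
\]
For uniformly bounded non-negative $\cK_{t+1}$-measurable $\xi_t$, the series $\sum\xi_t$ and $\sum\E(\xi_t\mid\cK_t)$ a.s.\ diverge together \cite[Ch.~VII, \S5]{Shiryaev}. Using this twice, we get $\sum_t\|\mu_t-\lambda_t\|^2=\infty$ a.s. Now \eqref{close} implies $\inf_tr_t=0$. \qed

\bigskip\noindent
\textbf{Proof of Theorem~\ref{t-general}.}
1) Fix a countable dense set $\cS_0\subseteq\cS$. Call an experiment a \emph{test} if $S_t\in\cS_0$, the payoffs are vertices, $\hl_t\in\Pi_\epsilon$, and the messages $U_t\in\mathbb Q^N$ are bounded and vanish after a non-random time. The possible records $(S_{\le t},R_{\le t},U_{<t})$ of tests form a countable set. Let $\Phi$ be the set of all maps from it to $\Pi_\epsilon$. In the product topology, $\Phi$ is convex, compact and metrizable.

Write $\phi_t$ for the value of $\phi\in\Phi$ on the record at time $t$. Each test defines a continuous affine function
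\[
F(\phi)=\E\sum_t\bigl((\phi_t-\hl_t)U_t-\eta\|U_t\|^2\bigr)=\E\sum_t\bigl((\phi_t-m_t)U_t-\eta\|U_t\|^2\bigr).
\]
The choice $\phi_t=\E(m_t\mid\cG_t)$ shows that $\min_\Phi F\le J(\cC)/(4\eta)$. These functions form a convex family, because an $\F_0$-measurable random choice between two tests is again a test. By the minimax theorem \cite{Fan}, one $\phi\in\Phi$ satisfies $F(\phi)\le J(\cC)/(4\eta)$ for all tests.

Let $S'_t$ be the first point of $\cS_0$ with $\sup_{f\in\cC}|f(S_t)-f(S'_t)|\le2^{-t}$. By equicontinuity it exists and is a Borel function of $S_t$. Let $g'_t$ be obtained by rounding the coordinates of $g_t$ towards zero to multiples of $2^{-t}/N$. Define the strategy
\[
\lambda_t=\sum_{n_1,\dots,n_t}R_1^{n_1}\cdots R_t^{n_t}\;\phi\bigl(S'_{\le t},(e_{n_1},\dots,e_{n_t}),g'_{<t}\bigr).
\]

Take a market from $\cM(\cC)$, any competitors and a bounded stopping time $\tau$. Draw vertices $\widetilde R_t$ from $R_t$. Then $S'_t$, $\widetilde R_t$ and $U_t=g'_t\I(t<\tau)$ form a test with the same Kelly portfolio. On $\{t<\tau\}$ we have $\E(\phi_t\mid\F)=\lambda_t$, where $\F$ is the $\sigma$-algebra of the original market. Since $|g_t-g'_t|\le2^{-t}$ and $\|g'_t\|\le\|g_t\|$,
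\[
\E L_\tau\le2+F(\phi)\le2+J(\cC)/(4\eta).
\]
Lemma~\ref{l-main} gives \eqref{bound}.

\medskip
2) We first show that for every $b>0$ some experiment has $\P(\sum_td_t>b)>1/2$. Suppose not. Conditioning an experiment on an atom of $\cG_{t+1}$ and shifting time by $t+1$ gives another experiment, with the same later terms $d_s$. Apply this at the first time $t$ when $\sum_{s\le t}d_s>j(b+2)$. Since $d_t\le2$, induction gives $\P(\sum_td_t>j(b+2))\le2^{-j}$. Then $J(\cC)\le2(b+2)$, a contradiction.

Take a small $a_1>0$. Given $a_k$, choose an experiment and a number $T_k$ such that
\begin{equation}\label{big}
\P\Bigl(\sum_{0<i<T_k}d_i>a_k^{-2}\Bigr)>\frac12,
\end{equation}
and put $a_{k+1}=a_k/(2T_k)$. Let $f_k$ be the random function of this experiment. Realize the experiments independently on their product space $(\Omega,\cA,\P)$. Define the random functions $h_k$ and $f\in\cC$ by \eqref{hk}, with a constant $f_0\in\cC$.

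Split time into consecutive blocks of lengths $T_k$, and identify block $k$ with the times $i=0,\dots,T_k-1$ of experiment $k$. If $t$ corresponds to $(k,i)$, let $S_t$, $\widetilde R_t$, $\widetilde\lambda_t$, $m_t$ denote the signal, the payoff, the Kelly portfolio and the estimate $m_i$ of that experiment at time $i$. Let $\cB_t$ be generated by the whole of experiments $1,\dots,k-1$ and by $\cG_i^+$ of experiment $k$. Define $\cB_t^-$ in the same way with $\cG_i$, except that $\cB^-_t=\cB_t$ when $i=0$. Put
\[
\mu_t=h_k(S_t)+a_k(m_t-f_0),\qquad
x_t=f(S_t)-h_k(S_t)-a_k(\widetilde\lambda_t-f_0).
\]
Then $|x_t|\le a_k(2^{-i}+2/T_k)$, so $\sum_t|x_t|<\infty$. Also $|f(S_t)-\mu_t|\le|x_t|+2a_k$.

If $t$ and $t+1$ both lie in block $k$, define
\begin{align*}
(1-\rho)q'_{t+1}&=h_k(S_t)-\rho h_k(S_{t+1})+(1-\rho)a_k(\widetilde R_{t+1}-f_0),\\
(1-\rho)q_{t+1}&=(1-\rho)q'_{t+1}+x_t-\rho x_{t+1}.
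\end{align*}
If they lie in different blocks, define
\[
(1-\rho)q'_{t+1}=\mu_t-\rho\mu_{t+1},\qquad(1-\rho)q_{t+1}=f(S_t)-\rho f(S_{t+1}).
\]
The vectors $q_t,q'_t$ have coordinate sum $1$ and are within $O(a_1/(1-\rho))$ of $f_0$, with an absolute constant. So they lie in $\Pi_{\epsilon/2}$ if $a_1$ is small enough. Moreover, $q'_t$ is $\cB^-_t$-measurable and $\sum_t|q_t-q'_t|<\infty$.

Inside block $k$ we have
\begin{align}
\rho\mu_{t+1}+(1-\rho)q'_{t+1}-\mu_t&=a_k\bigl(\rho m_{t+1}+(1-\rho)\widetilde R_{t+1}-m_t\bigr),\label{k1}\\
\rho f(S_{t+1})+(1-\rho)q_{t+1}-f(S_t)&=a_k\bigl(\rho\widetilde\lambda_{t+1}+(1-\rho)\widetilde R_{t+1}-\widetilde\lambda_t\bigr).\label{k2}
\end{align}
Between blocks, both left-hand sides vanish. By \eqref{kelly} and the tower property, \eqref{k1} has zero mean given $\cB_t$. Hence $\mu$ is the Kelly portfolio for $q'$ and $(\cB_t)$. The sum of $\|\mu_t-\E(\mu_t\mid\cB^-_t)\|^2$ over block $k$ equals $a_k^2\sum_{0<i<T_k}d_i$. By \eqref{big} and the Borel--Cantelli lemma, it exceeds $1$ infinitely often. Now draw $R_t$ from $q_t$. Lemma~\ref{l-insider} shows that $\inf_tr_t=0$ a.s.\ against $\mu$.

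By Fubini's theorem, this remains true conditionally on some value of $(f_1,f_2,\dots)$. The conditional law is the product of the conditional laws of the experiments, and under it $f$ is non-random. Let $\F_t$ be generated by $R_{\le t}$, the whole of experiments $1,\dots,k-1$, and the filtration of experiment $k$ at time $i$. Then $S$ and $\mu$ are adapted. Since $f_k$ is known at time $0$ of experiment $k$, the expression \eqref{k2} has zero mean given $\F_t$. By \eqref{draw} and \eqref{kelly}, this market has $\hl_t=f(S_t)$, so it belongs to $\cM(\cC)$. \qed

\bigskip\noindent
\textbf{Proof of Proposition~\ref{p-union}.}
Let $\sigma^{(j)}$ be the strategy constructed above for $\cC_j$. On $\cM(\cC_j)$ it satisfies \eqref{tail} with $B+\ell$ equal to some constant $C_j$. Take a sequence $j_1,j_2,\dots$ that contains every index infinitely often.

The investor acts in stages. Stage $i$ begins at a time $t_i$, with $t_1=0$, and uses $\sigma^{(j_i)}$ started anew. Put $l_i=\lceil-\ln r_{t_i}\rceil$. The stage ends at the first $t\ge t_i$ with $\ln r_t<-i(1+l_i)$, and then $t_{i+1}=t+1$.

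Consider a market from $\cM(\cC_j)$ and a stage with $j_i=j$. Conditionally on $\{t_i=t,\ l_i=l\}$, the market shifted by $t$ belongs to $\cM(\cC_j)$. By \eqref{tail}, the conditional probability that the stage ends is at most
\[
\frac{C_j+l}{(1-\rho)\,i\,(1+l)}\le\frac{C_j+1}{(1-\rho)\,i}.
\]
Such $i$ can be arbitrarily large, so a.s.\ some stage never ends. Since $r_t>0$ for all $t$, we get $\inf_tr_t>0$. \qed

\bigskip\noindent
\textbf{Proof of Theorem~\ref{t-holder}.}
1) For $\beta>d/2$, the Sobolev space $H^\beta(\mathbb T^d)$ has a bounded continuous reproducing kernel $\kappa$. It contains the H\"older--Zygmund space of every order $\alpha>\beta$ \cite{Triebel}. A ball in $H^\beta$ is equicontinuous. It also has $\Rad_T=O(\sqrt T)$, because for a unit tree
\[
\E\Bigl\|\sum_{t<T}\zeta_tc_t\kappa(s_t,\cdot)\Bigr\|_{H^\beta}^2\le T\sup_s\kappa(s,s).
\]
For large $j$, let $\cC_j$ consist of the $\Pi_{1/j}$-valued functions with norm at most $j$ in $H^{d/2+1/j}$. These classes cover every $\cC^\alpha$ with $\alpha>d/2$, and Proposition~\ref{p-union} applies.

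\medskip
2) Take a smooth function $\psi\not\equiv0$ supported inside the unit cube, with $|\psi|\le1$ and $\int\psi=0$. For $k\ge1$, divide the torus into $T_k=2^{dk^2}$ cubes of side $2^{-k^2}$. Let $\psi_Q$ be the copy of $\psi$ on the cube $Q$, with rescaled argument. With independent symmetric signs $\zeta_Q$, put
\[
\varphi_k=T_k^{-1/2}\sum_{Q\text{ of level }k}\zeta_Q\psi_Q,\qquad
\varphi_{(k)}=\sum_{j\le k}\varphi_j,\qquad\varphi=\sum_{j\ge1}\varphi_j .
\]
Then $|\varphi|,|\varphi_{(k)}|\le2$ and $|\varphi-\varphi_{(k)}|\le2T_{k+1}^{-1/2}$. The differences of $\varphi_k$ of order $p>d/2$ with step $h$ are bounded by a constant times $2^{-dk^2/2}\min(1,2^{k^2}|h|)^p$. The sum of these bounds over $k$ is $O(|h|^{d/2})$. So $\varphi$ has smoothness $d/2$ for every choice of signs.

Let $S_t$ be i.i.d., uniform on the torus and independent of the signs. Split time into consecutive blocks of lengths $T_k$, and let $z=(e_1-e_2)/(4N)$. For $t$ in block $k$, put
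\[
q_{t+1}=\bar e+\varphi(S_t)z,\qquad q'_{t+1}=\bar e+\varphi_{(k)}(S_t)z .
\]
These vectors lie in $\Pi_{1/(2N)}$, and $\sum_t\|q_t-q'_t\|^2\le4\sum_kT_k/T_{k+1}<\infty$.

For $t$ in block $k$, let $\cB_t$ be generated by $S_{\le t}$, all signs of levels below $k$, and the signs of those cubes of level $k$ that $S$ visits in this block up to time $t$. Define $\cB_t^-$ in the same way, but count only the visits before time $t$. Since $\int\varphi_j=0$, the Kelly portfolio for $q'$ and $(\cB_t)$ is
\[
\mu_t=\bar e+(1-\rho)\varphi_{(k)}(S_t)z .
\]
Call $t$ \emph{new} if it is the first time in block $k$ at which $S$ visits the level-$k$ cube containing $S_t$. For such $t$,
\[
\mu_t-\E(\mu_t\mid\cB_t^-)=(1-\rho)\varphi_k(S_t)z .
\]
Let $\xi_k$ be the sum of $\varphi_k(S_t)^2$ over the new times in block $k$. The variables $\xi_k$ are independent, take values in $[0,1]$, and satisfy
\[
\E\xi_k=\bigl(1-(1-1/T_k)^{T_k}\bigr)\int\psi^2\ge\frac12\int\psi^2 .
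\]
Hence $\sum_k\xi_k=\infty$ a.s. Draw $R_t$ from $q_t$. By Lemma~\ref{l-insider}, $\inf_tr_t=0$ a.s.\ against $\mu$.

By Fubini's theorem, this also holds for some fixed choice of the signs. For that choice, the pairs $(S_t,R_{t+1})$ are i.i.d., and $\mu$ is a basic strategy. In the filtration generated by $S$ and $R$ we have $\hl_t=f(S_t)$ with $f=\bar e+(1-\rho)\varphi z\in\cC^{d/2}$. Finally, $\cC^{d/2}\subseteq\cC^\alpha$ for $\alpha\le d/2$, which completes the proof. \qed

\bigskip\noindent
\textbf{Proof of Theorem~\ref{t-cont}.}
In \eqref{r-cont}, apply $e^u-1\ge u$ to the continuous part. To the jumps apply Jensen's inequality with the weights $\Delta R^n$ and $1-|\Delta R|$. This gives
\begin{equation}\label{c1}
\ln\frac{r_t}{r_0}\ge\int_0^tu_s\,dR_s=Z_t+\int_0^t\hl_su_s\,d|R_s| ,
\end{equation}
where $Z$ is the integral of $u$ with respect to $R-\int\hl\,d|R|$. The process $u$ is predictable. It is locally bounded, since $-\ell\le u^n\le-\ln r_-$. Hence $Z$ is a local martingale.

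Let $B=\|w_0-f\|_\HH^2/(2\eta)$. Fix $t$. For $\tau_i<t$, let $G_i$ be the integral of $g_s\kappa(S_s,\cdot)\,d|R_s|$ over $(\tau_i,\tau_{i+1}\wedge t]$. The increment of $|R|$ on this interval is at most $2$, so the Cauchy--Schwarz inequality gives $\sum_i\|G_i\|_\HH^2\le2\int_0^t\|g_s\|^2d|R_s|$. We also have
\[
\langle G_i,w_i-f\rangle_\HH=\frac{\|w_i-f\|_\HH^2-\|w_i-\eta G_i-f\|_\HH^2}{2\eta}+\frac\eta2\|G_i\|_\HH^2 .
\]
The projection does not increase the distance to $f$. Summing over $i$, we obtain
\begin{equation}\label{c2}
\int_0^t(\lambda_s-\hl_s)g_s\,d|R_s|\le B+\eta\int_0^t\|g_s\|^2\,d|R_s| .
\end{equation}

If $\pi_s\in\Pi_\delta$, then $u_s=g_s$ and $\lambda_sg_s=K(\lambda_s,\pi_s)\ge\delta^2\|g_s\|^2/2\ge\eta\|g_s\|^2$. Otherwise $g_s=0$ and
\[
\hl_su_s=K(\hl_s,\pi_s)-K(\hl_s,\lambda_s)\ge\epsilon\ln(1/\delta)-2\ell\ge0 .
\]
Together with \eqref{c2}, this shows that the last integral in \eqref{c1} is at least $-B$. Therefore
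\[
0\le-\ln r_t\le B-\ln r_0-Z_t .
\]
The right-hand side is a non-negative local martingale, hence a supermartingale. The maximal inequality for it gives the claim. \qed

\end{document}
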